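\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\pidata}{\pi_{\mathrm{data}}}
\newcommand{\pgen}{\hat\pi^{\theta}}
\newcommand{\Xb}{\bar X}
\newcommand{\err}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dive}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Forgetting and Stability of Score-based Generative Models\\ from One Gradient Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

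\begin{document}

\maketitle

\begin{abstract}
A diffusion sampler tends to forget the errors that it makes at high noise levels. Strasman, Cardoso, Le Corff, Lemaire and Ocello made this precise: in weighted total variation, the sampling error is at most a geometrically discounted sum of initialization, discretization and score errors. We give a short, self-contained proof of their theorem. It rests on one bound for the gradient of a posterior expectation, which controls all three errors and supplies the discount. No minorization, Harris theorem or change of measure is needed. The result holds for every weight in the metric and every positive dissipativity constant, with an explicit discount factor that does not depend on the data.
\end{abstract}

\section{Introduction}

Score-based generative models (SGMs) turn Gaussian noise into data by approximately reversing a noising diffusion \citep{ho2020,song2021}. The sampler starts from the wrong law, takes discrete steps and uses a learned score. A stability theory has to say how much of each error reaches the output.

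The usual analysis compares laws on path space and adds up the errors of all steps without discount \citep{chen2023}. \citet[Theorem~4.3]{strasman2026a} proved that early errors are discounted geometrically when the data score is dissipative and its Jacobian grows polynomially. Theirs is the only proof of this result that we know. It propagates dissipativity along the forward flow, derives Lyapunov and minorization conditions for each backward step, and applies Harris' theorem in the form of \citet{hairer2011}. A separate argument bounds the local errors. It propagates the Jacobian bound, derives a stochastic differential equation for the score, and combines Girsanov's theorem with a weighted Hellinger inequality. The Harris approach has since been extended to guided samplers \citep{strasman2026b}.

We use instead the weak error method of \citet{talay1990} and \citet{bally1996}, which evaluates a solution of the backward Kolmogorov equation along the numerical scheme. The closest use of this equation for SGMs that we know is by \citet{mimikos2024}. They bound the effect of the score error and of the initial law through gradient estimates, for a Lipschitz drift and without discretization. In related work, \citet{nakano2024} uses an expansion of Bally--Talay type for the exponential integrator, and \citet{giapitzakis2026} study when score errors accumulate in continuous time and how this depends on the test statistic.

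\paragraph{Contributions.}
We prove the theorem of \citet{strasman2026a} using two observations.

First, forgetting is needed only for the kernel that goes from a given noise level all the way to the data. This kernel is a Gaussian tilt of the data density, so the assumptions on the data apply to it directly. Integration by parts bounds its moments, and its derivative in the starting point is a covariance. This gives a gradient estimate that decays at high noise (Proposition~\ref{prop:grad}).

Second, near the data the estimate has a singularity $s^{-1/2}$, where $s$ is the remaining time, while the score differs from the \emph{data} score by $O(s^{1/2})$. The two factors cancel. The discretization error can therefore be bounded without estimating any derivative of the score at positive times.

Apart from It\^o's formula and elementary inequalities, the only result that we quote is Talagrand's Gaussian transport inequality. It is used once, to express the initialization error through a relative entropy.

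\section{Background}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm on $\R^d$, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $\|Y\|_q=(\E|Y|^q)^{1/q}$. The relative entropy is $\KL$ and the quadratic Wasserstein distance is $\mathcal W_2$.

\paragraph{Score-based generative models.}
Fix $\alpha\ge0$, a horizon $T$ and a noise schedule $\beta$. The forward process starts from $\pidata$ and solves
$\rmd\overrightarrow{X}_t=-\alpha\beta_t\overrightarrow{X}_t\,\rmd t+\sqrt{2\beta_t}\,\rmd B_t$.
The case $\alpha=0$ is called variance exploding (VE) and the case $\alpha>0$ variance preserving (VP). We index everything by the clock $s=\int_0^t\beta_u\,\rmd u$. The marginal at time $s$ is then the law of
\[
X_s=m_sX_0+\sigma_sG,\qquad m_s=\rme^{-\alpha s},\qquad \sigma_s^2=2\int_0^s\rme^{-2\alpha u}\,\rmd u,
\]
where $X_0\sim\pidata$ and $G\sim\mathcal N(0,I_d)$ are independent. In both cases $m_s^2+\alpha\sigma_s^2=1$ and $\sigma_s^2\le2s$. Let $p_s$ be the density of $X_s$. The score and the exact backward drift are
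\[
S_s=\nabla\log p_s,\qquad F_s(x)=\alpha x+2S_s(x).
\]

\paragraph{Backward process approximations.}
Fix a grid $0=t_0<\dots<t_N=T$ and put
\[
s_k=\int_0^{T-t_k}\beta_u\,\rmd u,\qquad \Delta_k=s_{k-1}-s_k>0,
\]
so that $s_0>\dots>s_N=0$. The sampler starts from $\Xb_0\sim\pi_\infty$, which is $\mathcal N(0,2s_0I_d)$ in the VE case and $\mathcal N(0,\alpha^{-1}I_d)$ in the VP case. Given a learned score $\mathrm s_\theta$ and independent standard Gaussian vectors $\xi_k$, it iterates
\begin{equation}\label{eq:scheme}
\Xb_k=\Xb_{k-1}+\Delta_k\widehat F_{k-1}+\sqrt{2\Delta_k}\,\xi_k,
\qquad
\widehat F_k=\alpha\Xb_k+2\,\mathrm s_\theta(\Xb_k,T-t_k).
\end{equation}

\paragraph{Generation error analysis.}
Let $\pgen_k$ be the law of $\Xb_k$. The score error at step $k$ is
\[
\err_k=\mathrm s_\theta(\Xb_k,T-t_k)-S_{s_k}(\Xb_k),
\qquad\text{so that}\qquad
\widehat F_k=F_{s_k}(\Xb_k)+2\err_k .
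\]
Thus $\|\err_k\|_2$ is the error of the learned score in $\mathrm L_2(\pgen_k)$. For $b>0$, we compare $\pgen_N$ with $\pidata$ in the weighted total variation distance
\[
\rho_b(\mu,\nu)=\int(1+b|x|^2)\,|\mu-\nu|(\rmd x).
\]
Call $f$ a \emph{test function} if it is $\mathcal C^1$, has compact support and satisfies $|f(x)|\le1+b|x|^2$. For laws with finite second moments, $\rho_b(\mu,\nu)$ is the supremum of $|\mu(f)-\nu(f)|$ over test functions.

\section{Forgetting of the backward process}

\paragraph{Assumptions on the data distribution.}
The following is Assumption~3.1 of \citet{strasman2026a}, with their condition $\gamma_0>\alpha/2$ relaxed to $\gamma_0>0$.\footnote{We follow their proofs on two points of notation. The exponent in the Jacobian bound, printed as $m$ in their assumption, is $p$. The step $\Delta_k$ in the final bound is the one from $t_{k-1}$ to $t_k$, as in their Appendix~H.}

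\begin{assumption}\label{ass:data}
The density $p_0$ is positive and $\mathcal C^2$. There are $\gamma_0>0$, $\kappa_0\ge0$, $C_0>0$ and $p\ge1$ such that, for all $x\in\R^d$,
\[
\langle S_0(x),x\rangle\le-\gamma_0|x|^2+\kappa_0,
\qquad
\|\nabla S_0(x)\|_{\mathrm F}\le C_0(1+|x|^p).
\]
\end{assumption}

Integrating the first bound along rays gives $p_0(x)=O(|x|^{\kappa_0}\rme^{-\gamma_0|x|^2/2})$ at infinity. Hence $X_0$ has moments of all orders and $\KL(\pidata\|\pi_\infty)$ is finite.

The symbol $\lesssim$ hides a constant that depends only on $d$, $\alpha$, $b$, the constants of Assumption~\ref{ass:data}, $|S_0(0)|$ and $\|X_0\|_{4p+4}$, and on the exponent $q$ when one appears. \emph{It never depends on the horizon, the schedule, the grid or the learned score.} The second bound of the assumption gives
\begin{equation}\label{eq:S0}
|S_0(x)-S_0(y)|\lesssim(1+|x|+|y|)^p\,|x-y|,
\qquad
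|S_0(x)|\lesssim(1+|x|)^{p+1}.
\end{equation}

\paragraph{Moments of the backward kernel.}
The exact backward kernel from time $s>0$ to the data is the law of $X_0$ given $X_s=x$:
\begin{equation}\label{eq:post}
P_s(x,\rmd y)\ \propto\ p_0(y)\exp\Big(-\frac{|x-m_sy|^2}{2\sigma_s^2}\Big)\,\rmd y .
\end{equation}
We set $P_0f=f$, and measure the size of the starting point by
\[
w_s(x)=1+\frac{|x|}{1+\sigma_s^2}.
\]
This weight is nonincreasing in $s$, and $1+|x|\le3w_s(x)$ when $s\le1$.

\begin{lemma}\label{lem:post}
Suppose that Assumption~\ref{ass:data} holds. Let $s>0$, $x\in\R^d$, $q\ge2$ and $Y\sim P_s(x,\cdot)$. Then
\begin{equation}\label{eq:all}
\|Y\|_q\lesssim w_s(x),\qquad |F_s(x)|\lesssim w_s(x)^{p+1}.
\end{equation}
If $s\le1$, then also
\begin{equation}\label{eq:small}
\|Y-x\|_2\lesssim\sqrt s\,w_s(x)^{p+1},\qquad |F_s(x)-F_0(x)|\lesssim\sqrt s\,w_s(x)^{2p+1}.
\end{equation}
\end{lemma}

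The proof is an integration by parts in \eqref{eq:post} and is given in Appendix~\ref{app:post}.

\paragraph{Forgetting via a covariance identity.}
The rate of forgetting is the decreasing function
\[
r(s)=\frac{\rme^{-\alpha s/2}}{\sqrt{1+s}}.
\]

\begin{proposition}\label{prop:grad}
Suppose that Assumption~\ref{ass:data} holds. For every test function $f$, every $s>0$ and every $x\in\R^d$,
\[
|\nabla P_sf(x)|\lesssim\frac{r(s)}{\sqrt s}\,w_s(x)^{2p+2}.
\]
\end{proposition}

\begin{proof}
Up to normalization, \eqref{eq:post} depends on $x$ only through $\exp(m_s\langle x,y\rangle/\sigma_s^2)$. With $Y\sim P_s(x,\cdot)$, differentiation gives the usual formula for an exponential family,
\[
\nabla P_sf(x)=\frac{m_s}{\sigma_s^2}\,\E\big[f(Y)(Y-\E Y)\big].
\]
By \eqref{eq:all}, $\|f(Y)\|_2\lesssim w_s(x)^2$. The norm $\|Y-\E Y\|_2$ is at most both $\|Y-x\|_2$ and $\|Y\|_2$. Using \eqref{eq:small} for $s\le1$ and \eqref{eq:all} for $s>1$, we get
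\[
\|Y-\E Y\|_2\lesssim\sqrt{\frac{s}{1+s}}\;w_s(x)^{p+1}.
\]
Finally, $m_s/\sigma_s^2$ equals $1/(2s)$ if $\alpha=0$ and $\alpha/(2\sinh\alpha s)$ otherwise. It is at most $\rme^{-\alpha s/2}/s$, because $2\sinh a=4\sinh(a/2)\cosh(a/2)\ge a\,\rme^{a/2}$ for $a\ge0$. The Cauchy--Schwarz inequality and $p+3\le2p+2$ finish the proof.
\end{proof}

The proposition bounds the effect on the output, in $\rho_b$, of moving the starting point at time $s$. This is the only forgetting property that we need.

\section{Stability of SGMs generation}

\paragraph{Assumptions on the generative model.}
We keep Assumption~4.1 of \citet{strasman2026a}.

\begin{assumption}\label{ass:scheme}
For $0\le k\le N$, $\E|\Xb_k|^{4p+4}<\infty$.
\end{assumption}

The learned score enters our coefficients only through the finite quantities
\[
M_k=\E\Big[\big(w_{s_k}(\Xb_{k-1})+w_{s_k}(\Xb_k)\big)^{4p+4}\Big]^{1/2},\qquad1\le k\le N.
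\]

\paragraph{One step of the scheme.}
For a fixed $k$, write $\sqrt{\Delta_k}\,\xi_k=B_{\Delta_k}$, where $B$ is a Brownian motion independent of $\Xb_{k-1}$. We interpolate the step \eqref{eq:scheme} by
\begin{equation}\label{eq:interp}
Z_s=\Xb_{k-1}+(s_{k-1}-s)\widehat F_{k-1}+\sqrt2\,B_{s_{k-1}-s},\qquad s_k\le s\le s_{k-1}.
\end{equation}
As $s$ decreases, $Z_s$ moves from $\Xb_{k-1}$ to $\Xb_k$.

\begin{lemma}\label{lem:step}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:scheme} hold. For $s_k<s\le s_{k-1}$,
\[
\big\|w_s(Z_s)^{2p+2}\big\|_2\lesssim M_k,
\qquad
\big\|\widehat F_{k-1}-F_s(Z_s)\big\|_2\lesssim\sqrt{s_{k-1}}\,M_k+\|\err_{k-1}\|_2 .
\]
\end{lemma}

The second bound has $\sqrt{s_{k-1}}$ where one might expect $\sqrt{\Delta_k}$. This weaker form is enough, and it follows by comparing both drifts with $F_0$; see Appendix~\ref{app:step}.

\paragraph{Stability of SGMs.}
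As in \citet{strasman2026a}, the initial mismatch is measured by
\[
\Lambda(T)=\frac{\|X_0\|_2}{2\sqrt{s_0}}\quad\text{(VE)},
\qquad
\Lambda(T)=\rme^{-\alpha s_0}\,\KL(\pidata\|\pi_\infty)^{1/2}\quad\text{(VP)},
\]
where $s_0=\int_0^T\beta_u\,\rmd u$. Inequality \eqref{eq:main} below is the conclusion of their Theorem~4.3.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:scheme} hold. Let $b>0$ be arbitrary and set
\begin{equation}\label{eq:abar}
\bar\alpha=\exp\Big(-\frac12\Big(\alpha+\frac{\log(1+s_0)}{s_0}\Big)\min_{1\le k\le N}\Delta_k\Big)\in(0,1).
\end{equation}
There is $K>0$, independent of the horizon, the schedule, the grid and the learned score, such that
\begin{equation}\label{eq:main}
\rho_b(\pidata,\pgen_N)\le\bar\alpha^N\Lambda(T)\,C^{\rm mix}
+\sum_{k=1}^N\bar\alpha^{N-k}\Big(\Delta_kC^{\rm disc}_{k-1}+\sqrt{\Delta_k}\,C^{\rm net}_{k-1}\|\err_{k-1}\|_2\Big),
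\end{equation}
with $C^{\rm mix}=K(1+s_0^{-1/2})$, $C^{\rm disc}_{k-1}=KM_k^2$ and $C^{\rm net}_{k-1}=KM_k$.
\end{theorem}

\begin{proof}
Fix a test function $f$ and let $u_s=P_sf$. Since $u_0=f$ and $\E u_{s_0}(X_{s_0})=\pidata(f)$,
\[
\pgen_N(f)-\pidata(f)
=\underbrace{\E u_{s_0}(\Xb_0)-\E u_{s_0}(X_{s_0})}_{I_0}
+\sum_{k=1}^N\underbrace{\big(\E u_{s_k}(\Xb_k)-\E u_{s_{k-1}}(\Xb_{k-1})\big)}_{I_k}.
\]

\emph{Step 1: Initialization error.}
In the VE case let $X'=0$. In the VP case let $X'\sim\pi_\infty$ be coupled with $X_0$ optimally for $\mathcal W_2$. With $G$ independent of $(X_0,X')$,
\[
U=m_{s_0}X_0+\sigma_{s_0}G\sim p_{s_0},\qquad V=m_{s_0}X'+\sigma_{s_0}G\sim\pi_\infty .
\]
In the VE case, $\|U-V\|_2=2\sqrt{s_0}\,\Lambda(T)$. In the VP case we use the inequality of \citet{talagrand1996}: for $\pi_\infty=\mathcal N(0,\alpha^{-1}I_d)$ and any law $\mu$,
$\mathcal W_2^2(\mu,\pi_\infty)\le(2/\alpha)\KL(\mu\|\pi_\infty)$.
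It gives $\|U-V\|_2\le\sqrt{2/\alpha}\,\Lambda(T)$.

On the segment from $U$ to $V$ we have $w_{s_0}\le1+|X_0|+|X'|+|G|$, and the $\mathrm L_{4p+4}$ norm of this bound is $\lesssim1$. Proposition~\ref{prop:grad} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:I0}
|I_0|\lesssim\frac{r(s_0)}{\sqrt{s_0}}\,\|U-V\|_2\lesssim r(s_0)\,(1+s_0^{-1/2})\,\Lambda(T).
\end{equation}

\emph{Step 2: Discretization and approximation errors.}
The functions $p_s$ and $u_sp_s$ are the images of $p_0$ and $fp_0$ under the forward Gaussian kernel. For $s>0$ both are therefore smooth in $(s,x)$ and solve $\partial_sg=\dive(\nabla g+\alpha xg)$. By the product rule, their ratio solves the backward Kolmogorov equation
\[
\partial_su_s=\dive\nabla u_s+\langle F_s,\nabla u_s\rangle .
\]
Fix $k\ge1$ and $a\in(s_k,s_{k-1})$. It\^o's formula along \eqref{eq:interp}, in the time variable $s_{k-1}-s$, gives
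\begin{equation}\label{eq:ito}
\E u_a(Z_a)-\E u_{s_{k-1}}(\Xb_{k-1})
=\int_a^{s_{k-1}}\E\big\langle\widehat F_{k-1}-F_s(Z_s),\nabla u_s(Z_s)\big\rangle\,\rmd s .
\end{equation}
The stochastic integral has mean zero because, by Proposition~\ref{prop:grad} and Lemma~\ref{lem:step},
\[
\|\nabla u_s(Z_s)\|_2\lesssim r(s_k)\,s^{-1/2}M_k,
\]
which is bounded on $[a,s_{k-1}]$.

Let $a\downarrow s_k$. The function $(s,x)\mapsto u_s(x)$ is bounded by $\sup|f|$. It is continuous up to $s=0$ by \eqref{eq:small}, since $f$ is Lipschitz. Hence the left side of \eqref{eq:ito} tends to $I_k$, also for $k=N$. On the right side we use the Cauchy--Schwarz inequality, the last display, Lemma~\ref{lem:step} and
$\int_{s_k}^{s_{k-1}}s^{-1/2}\,\rmd s\le2\Delta_k/\sqrt{s_{k-1}}$. The result is
\begin{equation}\label{eq:Ik}
|I_k|\lesssim r(s_k)\Big(\Delta_kM_k^2+\frac{\Delta_k}{\sqrt{s_{k-1}}}\,M_k\|\err_{k-1}\|_2\Big).
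\end{equation}

\emph{Step 3: Geometric discount.}
The function $\log r$ is convex and vanishes at $0$, and $s_k\ge(N-k)\min_j\Delta_j$. Therefore
\[
r(s_k)\le r(s_0)^{s_k/s_0}\le\bar\alpha^{N-k},\qquad0\le k\le N.
\]
Also $\Delta_k/\sqrt{s_{k-1}}\le\sqrt{\Delta_k}$. Summing \eqref{eq:I0} and \eqref{eq:Ik} and taking the supremum over $f$ proves \eqref{eq:main}.
\end{proof}

\begin{remark}[The role of the grid]
\citet{strasman2026a} fix the grid before choosing $b$ and $\bar\alpha$, and both depend on it. Here $b$ is free, and $\bar\alpha$ depends on the grid only through its smallest step. One can replace $\bar\alpha$ by any fixed $\eta\in(0,1)$, at the cost of multiplying $C^{\rm mix}$ by $(\bar\alpha/\eta)^N$ and the coefficients of step $k$ by $(\bar\alpha/\eta)^{N-k}$.

It is impossible to make both the factor and the coefficients uniform in the grid. Take $\alpha=1$, $\pidata=\mathcal N(\mu,I_d)$ with $\mu\ne0$, the exact score and $N$ equal steps. Then $F_s(x)=-x+2\rme^{-s}\mu$, so $\E\Xb_N\to(1-\rme^{-2s_0})\mu\ne\mu$ as $N\to\infty$. The left side of \eqref{eq:main} stays away from zero, while with uniform constants the right side would vanish.
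\end{remark}

\section{Discussion}

Working with the kernel to the data, and not with each backward step, also improves the discount. In the Harris argument the gap $1-\bar\alpha$ is at most a one-step minorization constant, which is exponentially small in the inverse step size \citep[Appendix~F]{strasman2026a}. For small steps the gap in \eqref{eq:abar} is linear in the step size, and it does not involve the dimension.

The estimate \eqref{eq:Ik} is also sharper than \eqref{eq:main} requires. In the VP case with $\Delta_k\le1$,
\[
\sum_{k=1}^N\frac{r(s_k)\Delta_k}{\sqrt{s_{k-1}}}\le\rme^{\alpha/2}\int_0^\infty\frac{\rme^{-\alpha s/2}}{\sqrt s}\,\rmd s<\infty .
\]
The score errors therefore contribute $\lesssim\max_kM_k\|\err_{k-1}\|_2$ in total, however long the horizon and however fine the grid.

\paragraph{Limitations and perspectives.}
The statement of \citet{strasman2026a} leaves the coefficients unspecified, and ours differ from those that their proof produces. Ours carry the factor $K$, which depends on the data and the dimension. Our $C^{\rm net}_k$ uses moments of order $4p+4$, where theirs uses fourth moments. We bypass their intermediate result, the strict contraction of each backward step, and do not reprove it. As in their bound, the discretization sum is not guaranteed to vanish when the grid is refined. Replacing $\sqrt{s_{k-1}}$ by $\sqrt{\Delta_k}$ in Lemma~\ref{lem:step} would address this, but calls for regularity estimates on the score at positive times.

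\appendix

\section{Estimates under Gaussian perturbation (proof of Lemma~\ref{lem:post})}
\label{app:post}

Write $m=m_s$, $\sigma=\sigma_s$ and $w=w_s(x)$. Since $1+\sigma^2=m^2+(1+\alpha)\sigma^2$, both $m^2+\gamma_0\sigma^2$ and $m^2+\sigma^2$ are $\gtrsim1+\sigma^2$. We use twice that $n^2\le An+A'$ implies $n\le A+\sqrt{A'}$ for nonnegative numbers.

The density \eqref{eq:post} has Gaussian tails, and its logarithmic gradient grows polynomially. For a $\mathcal C^1$ vector field $v$ such that $v$ and $\dive v$ grow polynomially, integration by parts therefore gives Stein's identity
\begin{equation}\label{eq:stein}
\E\Big[\dive v(Y)+\Big\langle S_0(Y)+\frac m{\sigma^2}(x-mY),\,v(Y)\Big\rangle\Big]=0 .
\end{equation}
We apply it to three fields.

\paragraph{Moments.}
Take $v(y)=|y|^{q-2}y$, whose divergence is $(d+q-2)|y|^{q-2}$. With $c=d+q-2+\kappa_0$, dissipativity gives
\[
(m^2+\gamma_0\sigma^2)\,\E|Y|^q\le m|x|\,\E|Y|^{q-1}+c\,\sigma^2\,\E|Y|^{q-2}.
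\]
Use $\E|Y|^j\le\|Y\|_q^j$ for $j=q-1$ and $j=q-2$, and divide by $\|Y\|_q^{q-2}$. The resulting quadratic inequality gives
\[
\|Y\|_q\le\frac{m|x|}{m^2+\gamma_0\sigma^2}+\sqrt{c/\gamma_0}\lesssim w .
\]
In particular, $\|S_0(Y)\|_2\lesssim w^{p+1}$ by \eqref{eq:S0}.

\paragraph{Growth of the drift.}
We have
\begin{equation}\label{eq:score}
\sigma^2S_s(x)=m\,\E Y-x,\qquad mS_s(x)=\E S_0(Y).
\end{equation}
The first identity comes from differentiating the convolution that defines $p_s$. The second then follows from \eqref{eq:stein} with constant $v$. They are known as Tweedie's formula \citep{efron2011} and the target score identity \citep{debortoli2024}, and \citet{strasman2026a} use both. Together they give
\[
(m^2+\sigma^2)S_s(x)=m\,\E[S_0(Y)+Y]-x,
\]
so $|S_s(x)|\lesssim w^{p+1}$. Moreover $\alpha|x|\le(1+\alpha)w$, because $\alpha\sigma^2\le1$. This proves \eqref{eq:all}.

\paragraph{Small times.}
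Let $s\le1$, so that $m\ge\rme^{-\alpha}$, $1-m\le\alpha s$ and $\sigma^2\le2s$. Taking $v(y)=x-my$ in \eqref{eq:stein} gives
\[
\|x-mY\|_2^2\le\frac{\sigma^2}m\,\|S_0(Y)\|_2\,\|x-mY\|_2+d\sigma^2 .
\]
Hence $\|x-mY\|_2\lesssim\sqrt s\,w^{p+1}$. Adding $(1-m)\|Y\|_2\lesssim sw$ gives the first bound in \eqref{eq:small}. For the second, \eqref{eq:score} shows that
\[
\tfrac12\big(F_s(x)-F_0(x)\big)=\E[S_0(Y)-S_0(x)]+(1-m)S_s(x).
\]
By \eqref{eq:S0} and the Cauchy--Schwarz inequality, the norm of the right side is
$\lesssim w^p\|Y-x\|_2+s\,w^{p+1}\lesssim\sqrt s\,w^{2p+1}$. \qed

\section{One-step estimates (proof of Lemma~\ref{lem:step})}
\label{app:step}

Write $\tau=s_{k-1}$, $X=\Xb_{k-1}$, $\err=\err_{k-1}$ and $W=w_{s_k}(X)+w_{s_k}(Z_s)$. Then $W$ dominates $1$, $w_\tau(X)$ and $w_s(Z_s)$.

\paragraph{Moments of the interpolation.}
With $h=(\tau-s)/\Delta_k\in[0,1]$,
\[
Z_s=(1-h)\Xb_{k-1}+h\Xb_k+\sqrt2\,\big(B_{h\Delta_k}-hB_{\Delta_k}\big).
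\]
The last term has $\mathrm L_{4p+4}$ norm $\lesssim\sqrt{\Delta_k}$. The independent noise in \eqref{eq:scheme} forces $\E|\Xb_k|^2\ge2d\Delta_k$. Thus $\|Z_s\|_{4p+4}\lesssim\|\Xb_{k-1}\|_{4p+4}+\|\Xb_k\|_{4p+4}$, and
\begin{equation}\label{eq:W}
\|W^{2p+2}\|_2\lesssim M_k .
\end{equation}
This proves the first bound.

\paragraph{Drift mismatch.}
Since $\widehat F_{k-1}=F_\tau(X)+2\err$, it remains to show that $R=|F_\tau(X)-F_s(Z_s)|$ satisfies $\|R\|_2\lesssim\sqrt\tau M_k+\|\err\|_2$. If $\tau>1$, then $R\lesssim W^{p+1}$ by \eqref{eq:all}, and \eqref{eq:W} concludes.

Let $\tau\le1$, so that $1+|X|+|Z_s|\le3W$. Replace both drifts by $F_0$ using \eqref{eq:small}, and then apply \eqref{eq:S0}:
\[
R\lesssim\sqrt\tau\,W^{2p+1}+W^p|Z_s-X| .
\]
By \eqref{eq:interp} and \eqref{eq:all}, $|Z_s-X|\lesssim\tau W^{p+1}+|B_{\tau-s}|+\tau|\err|$. As also $|Z_s-X|\le3W$, the term $\tau|\err|$ may be replaced by $\min\{W,\tau|\err|\}$. Now
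\[
W^p\min\{W,\tau|\err|\}\le\big(\tau W^{2p+1}|\err|\big)^{1/2}\le\tau W^{2p+1}+|\err| ,
\]
and therefore
\[
R\lesssim\sqrt\tau\,W^{2p+1}+W^p|B_{\tau-s}|+|\err| .
\]
Take $\mathrm L_2$ norms. By \eqref{eq:W}, both $\sqrt\tau\,\|W^{2p+1}\|_2$ and $\|W^p\|_4\|B_{\tau-s}\|_4$ are $\lesssim\sqrt\tau M_k$. This proves the second bound. \qed

\end{document}
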